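\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Voluntary Disclosure to Competing Firms:\\ The Value of a Second Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consumer can privately prove to each of several firms that her type lies in a convex set, but cannot commit to what she will prove. We show that her best equilibrium payoff in this model of Ali, Lewis, and Vasserman turns on the dimension of the type space. With two or more dimensions, affine valuations, and a compactly supported log-concave density, equilibria come arbitrarily close to the consumer optimum of unrestricted information design. This holds for any number of firms, symmetric or not. On the Hotelling line with a symmetric log-concave density, all equilibria, including mixed ones, are bounded away from that optimum. Consumers can therefore gain from certifying an attribute that is irrelevant to their choice between products. The evidence is intricate: in a uniform two-dimensional duopoly, equilibria of the form we construct need $\exp(c/\sqrt{\eps})$ messages to come within $\eps$ of the optimum. We also disprove two conjectures about the best equilibrium on the line.
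\end{abstract}

\section{Introduction}

The case for giving consumers control over their data rests partly on the hope that they can use it to obtain better prices. Ali, Lewis, and Vasserman (2023), henceforth ALV, show that this can happen in equilibrium.\footnote{References to their sections, propositions, and conjectures follow the arXiv version of August 15, 2020.} In their model of rich evidence, a consumer privately proves to each firm that her type lies in a closed convex set of her choosing, and the firms then quote prices. She draws low quotes from the firms she likes less, and pools with other consumers when dealing with her favorite. ALV construct equilibria of this kind. They do not determine how much consumers can gain under competition, noting the difficulty of bounding equilibria in which firms randomize.

ALV describe tastes in two ways. In one, the type is a location on a line. In the other, it is a vector of valuations, one for each firm. With two firms and a covered market these look like the same model, because only the difference between the valuations affects demand. The second description merely adds a coordinate that neither firm cares about. We ask: \emph{can a consumer gain from certifying an attribute that has no bearing on which product she prefers, or by how much?}

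She can. Under the symmetry and log-concavity that ALV use for their welfare comparisons, the best equilibrium on the line falls short of what a fully informed designer with commitment power could secure for her. One irrelevant attribute closes the gap.

\paragraph{A Preview:} Each firm can ignore all messages and earn at least the profit it would make against rivals who price at cost. Subtracting these profits from the efficient surplus gives an upper bound $CS^*$ on consumer surplus, valid for every information structure.

Proposition~\ref{p:line} shows that on the Hotelling line, with a symmetric log-concave density, equilibria are bounded away from $CS^*$. It allows arbitrary mixing and arbitrary off-path beliefs.

Proposition~\ref{p:main} is the main result. Suppose that types have at least two dimensions, valuations are affine, and the density is log-concave on a compact convex set. Then the supremum of consumer surplus over all equilibria is exactly $CS^*$. Firms may be asymmetric, and the consumer may have an outside option. The approximating equilibria are efficient and in pure strategies. They also keep, up to an arbitrarily small error, the price ceiling on which ALV's Pareto comparisons rest.

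The proof first cuts each firm's market into thin convex pieces that leave its profit almost unchanged. It then forms pools from long, thin messages that overlap heavily on the types a pool should omit, as in the construction of a Kakeya set. Proposition~\ref{p:size} shows that such complexity is needed within the class of equilibria we use. In a uniform two-dimensional duopoly, coming within $\eps$ of $CS^*$ takes $\exp(c/\sqrt\eps)$ pooling messages.

\paragraph{Implications:} The value of an attribute to a consumer who controls her data need not come from what it predicts. It can come from the groups that it lets her describe. So reducing the type to a sufficient statistic for demand, which is harmless in most pricing models, changes the answer here. The lower bound adds a caution: the optimum may be a poor guide to what a small set of certificates can deliver.

\paragraph{Relationship to Literature:} Bergemann, Brooks, and Morris (2015) characterize the payoffs from segmenting a monopolist's market, and one step of our proof uses their greedy decomposition into equal-revenue segments. Elliott, Galeotti, Koh, and Li (working paper) and Bergemann, Brooks, and Morris (2025) solve the consumer-optimal design problem under competition. The benchmark $CS^*$ is theirs. Their designer can assign a consumer to a segment that she would like to leave, and segments can have any shape.

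The closest work is Ali, Kleiner, and Zhang (2026). With one receiver, and with every closed set available as a message, they show that disclosure equilibria approximate every payoff attainable by design in a class of games that includes monopoly pricing. For a monopolist facing one-dimensional types, they show that intervals generally cannot approximate the consumer optimum, while unions of $K$ intervals do so with error of order $1/\sqrt K$. They also use payoff-irrelevant labels, as a way to enrich their unrestricted evidence further. We keep ALV's requirement that a message be one convex set, and we allow competing receivers. Our negative result needs an additional argument because each firm's demand depends on its rival's private, possibly random, offers. Our positive result shows that, under log-concavity, convexity is an obstacle only in one dimension.

The geometric ideas are borrowed. Cutting a convex body into thin pieces while preserving an integral identity goes back to Payne and Weinberger (1960), and was developed by Gromov and Milman (1987) and Lov\'asz and Simonovits (1993). Log-concavity of demand follows from Pr\'ekopa (1973), as in Caplin and Nalebuff (1991). Strips that are disjoint in one region and overlap heavily in another come from Besicovitch (1928), Perron (1928), and Fefferman (1971). Our formula for them adapts the digit expansions in Keich (1999). The lower bound uses a maximal inequality of Katz (1999).

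\paragraph{Outline:} Section~\ref{s:ex} compares two versions of one duopoly. Section~\ref{s:gen} gives the model and results, and Section~\ref{s:con} concludes. Omitted proofs are in the Appendix.

\section{Two Examples}\label{s:ex}

\subsection{The Hotelling Line}\label{s:exline}

A consumer's location $\ell$ is uniform on $[-1,1]$. She values the products of firms $L$ and $R$ at $V-1-\ell$ and $V-1+\ell$, where $V=4$. Costs are zero. Her preference for $L$, $d=-2\ell$, is uniform on $[-2,2]$. She sends each firm a private message. With \emph{simple} evidence she either reveals her type or says nothing. With \emph{rich} evidence she can send any closed interval containing it.

Without disclosure, both firms charge $2$. In ALV's equilibrium with simple evidence the consumer pays $\min\{|d|,1\}$, which averages $3/4$. Their greedy ``Zeno'' equilibrium with rich evidence lowers the average to $2/3$. Each firm can guarantee a profit of $1/4$ by charging $1$, so the average payment cannot fall below $1/2$.

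In a footnote to their Section 4.2, ALV conjecture that their simple-evidence equilibrium is consumer-optimal among those with pure pricing strategies. They conjecture the same for their rich-evidence equilibrium whenever the greedy algorithm is optimal, as it is for uniform types. A single equilibrium refutes both conjectures.

\begin{observation}\label{o:line}
In this example, with either simple or rich evidence, there is an efficient pure-strategy equilibrium with average price $\frac32(\sqrt2-1)\approx0.621$.
\end{observation}

Let $p=1/\sqrt2$ and $a=3p-2\approx0.121$. Types with $|d|\ge p$ reveal themselves only to the distant firm. Types with $a<|d|<p$ reveal themselves to both. Types with $|d|\le a$ say nothing to either. A firm that hears nothing charges $p$. The nearly indifferent consumers make its anonymous demand more elastic, which lowers the price for its loyal customers. They do not gain by disclosing, because a firm surprised by their disclosure believes that its rival is still uninformed.

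Proposition~\ref{p:line} shows that no arrangement of this sort, however elaborate, takes consumers all the way to the bound.

\subsection{Adding an Irrelevant Attribute}\label{s:explane}

Now let the type be $(\ell,V)$, uniform on $[-1,1]\times[4,5]$, and let messages be closed convex subsets of this rectangle. The new attribute is independent of $\ell$ and does not affect $d$. Proposition~\ref{p:main} gives the following.

\begin{observation}
In this example there are efficient pure-strategy equilibria with average price arbitrarily close to $1/2$.
\end{observation}

\begin{center}
\begin{tabular}{lc}
\toprule
 & Average price\\
\midrule
No disclosure & $2$\\
ALV, simple evidence & $3/4$\\
ALV, rich evidence & $2/3$\\
Observation~\ref{o:line} & $0.621$\\
Rich evidence about $(\ell,V)$, infimum & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

To hold firm $L$ near its guaranteed profit, a pool with a low price must join types who barely prefer $L$ to a few who strongly prefer it, and omit most types in between. On the line, every type in between can send the same interval, and will do so to obtain the discount.

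In the plane, think of a thin strip running from weak preferences to strong ones. It still contains types in between, and they still claim the discount. But many strips can carry the same price. They can be placed so that they are disjoint at the preferences the pools want and lie on top of one another at the rest. The unwanted types then form a small set, which is shared out among many pools. No pool receives enough of them to change its price.

\section{The Best Equilibrium for Consumers}\label{s:gen}

\subsection{Environment}

\paragraph{The Market.} The type space $T\subset\R^k$ is compact and convex with nonempty interior. The prior $\mu$ has support $T$ and a log-concave density $f$. Firms $1,\dots,n$ have zero cost. The consumer demands one unit and values firm $i$'s product at $v_i(t)$, where $v_i$ is affine. Either she must buy, or she has an outside option with value and price zero. There are at least two options, and the difference between the values of any two is not constant. ALV's oligopoly with a log-concave density is the case in which $T$ is a cube in $\R^n$ and $v_i(t)=t_i$.

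\paragraph{Timeline and Equilibrium Concept.} The consumer observes $t$ and privately sends each firm a closed convex subset of $T$ containing $t$. Firms simultaneously choose nonnegative prices. She then picks an option that maximizes value minus price. We study perfect Bayesian equilibria, allowing mixed strategies, in which beliefs after a message are supported on that message.

\paragraph{The Benchmark.} Firm $i$'s \emph{advantage} is
\[
d_i(t)=v_i(t)-\max_{j\ne i}v_j(t),
\]
where $j$ ranges over all other options. Let $\Pi_i=\max_{p\ge0}p\,\mu(d_i\ge p)$, and let $p_i^*$ be the lowest maximizer. This is ALV's local monopoly price. By always charging $p_i^*$, firm $i$ earns at least $\Pi_i$ whatever the other firms do. Consumer surplus in any equilibrium, under any information structure, is therefore at most
\[
CS^*=\E\Big[\max_j v_j(t)\Big]-\sum_{i=1}^n\Pi_i .
\]

\subsection{One Dimension Falls Short}

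\begin{proposition}\label{p:line}
Let $T=[-1,1]$, $v_L(t)=V-1-t$, and $v_R(t)=V-1+t$, with $V\ge2$ and an outside option. If $f$ is symmetric and log-concave, the supremum of consumer surplus over all equilibria is strictly less than $CS^*$.
\end{proposition}

Near the bound, essentially every pool of firm $L$ must contain types whose advantage is close to $p_L^*$. Messages are intervals, so those types can choose among the pools, and $L$ must charge nearly all of its customers the same price. The same is true of $R$. Consumers who barely prefer $L$ must also be quoted that price by $R$, or else $R$ could poach them at no cost. These facts pin down $L$'s demand, and log-concavity implies that $L$ would raise its price.

\subsection{Two Dimensions Suffice}

Our equilibria take the following form. A \emph{menu} for firm $i$ is a finite list of closed convex sets $M_a\subseteq T$ with prices $p_a>0$. It assigns each type with $d_i(t)\ge0$ the payment
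\[
P(t)=\min\Big\{d_i(t),\ \min_{a:\,t\in M_a}p_a\Big\}.
\]
Each type with $P(t)<d_i(t)$ is placed in the \emph{pool} of one of the cheapest messages containing her. The menu, together with this assignment, is \emph{obedient} if every pool has positive probability and $p_a$ maximizes $q\,\mu(\text{pool}_a\cap\{d_i\ge q\})$ over $q$.

Any profile of obedient menus yields an equilibrium (Lemma~\ref{l:menu}). A pooled consumer sends her pool's message to her favorite firm, and all other messages are fully revealing. Her favorite firm quotes $P(t)$, the others quote zero, and the allocation is efficient. We call this a \emph{menu equilibrium}. ALV's simple-evidence outcome is the case in which firm $i$'s menu has the single entry $(T,p_i^*)$.

\begin{proposition}\label{p:main}
Suppose that $k\ge2$, valuations are affine, and $f$ is log-concave. For every $\eps>0$ there is a menu equilibrium in which each firm $i$ earns at most $\Pi_i+\eps$ and quotes no type more than $p_i^*+\eps$. Hence the supremum of consumer surplus over all equilibria equals $CS^*$.
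\end{proposition}

The price ceiling means that the ex ante gain need not hurt any type relative to uniform pricing. Suppose that the game without disclosure has an equilibrium with prices $p_i^U>p_i^*$, the inequality behind ALV's Propositions 8 and 11. For small $\eps$, every firm then quotes every type strictly less than it would without disclosure.

The proof has three parts. First, we cut the set of types who favor firm $i$ into thin convex pieces. Take two prices close to $p_i^*$, one on each side, that earn equal revenue. The ham sandwich theorem gives a hyperplane cut after which they earn equal revenue in both halves. By log-concavity, the optimal price of each half lies between them. Repeating this makes every piece nearly a line segment, while the firm gains almost nothing from learning the piece. A piece may contain consumers with different second choices, which is why symmetry is not needed.

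Second, along each line we divide consumers into pools that a designer would use. Each pool is a finite union of intervals. Thickening it slightly gives a set with several separated teeth, which we call a \emph{comb}.

Third, we replace each comb by convex strips whose union differs from it by an arbitrarily small probability. The strips of a comb must have \emph{exactly} the same optimal price. Otherwise all the types between the teeth would choose the cheapest strip available to them. We arrange exact equality by giving every strip nearly the same distribution of $d_i$ and leaving slack in the firm's incentive constraints.

\subsection{How Many Messages Are Needed?}

\begin{proposition}\label{p:size}
Consider the market of Section~\ref{s:explane}. There is $c>0$ such that, for all sufficiently small $\eps>0$, every menu equilibrium with consumer surplus at least $CS^*-\eps$ has at least $\exp(c/\sqrt\eps)$ messages in each firm's menu.
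\end{proposition}

Cheap messages must reach types with strong preferences, yet only a small fraction of their union can consist of such types. For $N$ convex sets in the plane, that fraction cannot be of smaller order than $1/\log N$. So the heavy overlap in our construction is a feature of every nearly optimal menu in this market.

\subsection{Discussion}

The second dimension does more than supply randomness. Proposition~\ref{p:line} already allows the consumer to mix, and a public lottery over equilibria of the line would only average payoffs that obey the same bound. What changes in the plane is that two convex messages can share their middles without sharing their ends.

Our results have three limits. They concern the best equilibrium, and full revelation remains an equilibrium as well. Proposition~\ref{p:main} identifies a supremum, and we do not know whether it is attained. Proposition~\ref{p:size} covers only menu equilibria in one planar market. It says nothing about higher dimensions, or about equilibria like that of Observation~\ref{o:line}, in which a losing firm quotes a positive price.

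\section{Conclusion}\label{s:con}

With affine valuations and a log-concave prior in two or more dimensions, a consumer who can make convex statements about her type needs no commitment power to approach her best outcome under information design. On the symmetric log-concave Hotelling line she cannot approach it. Two questions remain: the exact value of the best equilibrium on the line, and how much consumers can obtain in higher dimensions from a small number of messages.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ali, S. N., A. Kleiner, and K. Zhang (2026): ``From Design to Disclosure,'' arXiv:2411.03608, version of November 2026.
\item Ali, S. N., G. Lewis, and S. Vasserman (2023): ``Voluntary Disclosure and Personalized Pricing,'' \emph{Review of Economic Studies}, 90, 538--571; arXiv:1912.04774.
\item Bergemann, D., B. Brooks, and S. Morris (2015): ``The Limits of Price Discrimination,'' \emph{American Economic Review}, 105, 921--957.
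\item Bergemann, D., B. Brooks, and S. Morris (2025): ``On the Alignment of Consumer Surplus and Total Surplus under Competitive Price Discrimination,'' \emph{American Economic Journal: Microeconomics}, 17(4), 234--259.
\item Besicovitch, A. S. (1928): ``On Kakeya's Problem and a Similar One,'' \emph{Mathematische Zeitschrift}, 27, 312--320.
\item Caplin, A., and B. Nalebuff (1991): ``Aggregation and Imperfect Competition: On the Existence of Equilibrium,'' \emph{Econometrica}, 59, 25--59.
\item Demeter, C., and F. Di Plinio (2012): ``Logarithmic $L^p$ Bounds for Maximal Directional Singular Integrals in the Plane,'' arXiv:1203.6624.
\item Elliott, M., A. Galeotti, A. Koh, and W. Li: ``Market Segmentation through Information,'' working paper.
\item Fefferman, C. (1971): ``The Multiplier Problem for the Ball,'' \emph{Annals of Mathematics}, 94, 330--336.
\item Gromov, M., and V. D. Milman (1987): ``Generalization of the Spherical Isoperimetric Inequality to Uniformly Convex Banach Spaces,'' \emph{Compositio Mathematica}, 62, 263--282.
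\item Katz, N. H. (1999): ``Maximal Operators over Arbitrary Sets of Directions,'' \emph{Duke Mathematical Journal}, 97, 67--79.
\item Keich, U. (1999): ``On $L^p$ Bounds for Kakeya Maximal Functions and the Minkowski Dimension in $\R^2$,'' \emph{Bulletin of the London Mathematical Society}, 31, 213--221.
\item Lov\'asz, L., and M. Simonovits (1993): ``Random Walks in a Convex Body and an Improved Volume Algorithm,'' \emph{Random Structures and Algorithms}, 4, 359--412.
\item Payne, L. E., and H. F. Weinberger (1960): ``An Optimal Poincar\'e Inequality for Convex Domains,'' \emph{Archive for Rational Mechanics and Analysis}, 5, 286--292.
\item Perron, O. (1928): ``\"Uber einen Satz von Besicovitsch,'' \emph{Mathematische Zeitschrift}, 28, 383--386.
\item Pr\'ekopa, A. (1973): ``On Logarithmic Concave Measures and Functions,'' \emph{Acta Scientiarum Mathematicarum}, 34, 335--343.
\end{list}}

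\appendix
\section{Appendix}

\subsection{Proof of Observation~\ref{o:line}}

Write $d_L=d$ and $d_R=-d$. After the uninformative message $T$, firm $i$ charges $p$. After a singleton with $|d_i|>a$, it believes that its rival received that type's equilibrium message and charges $\max\{d_i,0\}$. Call any other message $M$ \emph{unexpected}. After it, the firm believes that the type maximizes $d_i$ on $M$ and that its rival received $T$. It charges $\max\{p+\max_Md_i,0\}$. If one firm received an unexpected message and the other received $T$, the consumer breaks ties toward the former. Otherwise she breaks ties toward the nearer firm.

After every message other than $T$, the firm charges the highest price at which it expects to sell, or zero if no positive price sells. After $T$, its ex ante profit from price $q$, multiplied by $4$, is
\[
\begin{cases}
q\,(2-p+a+\min\{p-q,a\})\le q(3p-q) & \text{if } q\le p,\\
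q\,(2-q+a+p-q)=q(4p-2q) & \text{if } p\le q\le p+a,\\
q\max\{2-q,0\} & \text{if } q\ge p+a.
\end{cases}
\]
Each expression is at most $1=2p^2$, which is the value at $q=p$.

For a consumer with $d\ge0$, measure the cost of $L$'s offer by its price and the cost of $R$'s offer by its price plus $d$. The message $T$ and every unexpected message produce offers costing at least $p$. A singleton with $d>a$ produces an offer costing $d$. Her least attainable cost is thus $p$ if $d\le a$ and $\min\{d,p\}$ otherwise. Her strategy attains it, and she buys from $L$. The case $d<0$ is symmetric. The average price is $\frac12+\frac14(p^2-a^2)=\frac32(\sqrt2-1)$. \qed

\subsection{Proof of Proposition~\ref{p:line}}

Since $V\ge2$, we have $d_L=-2t=:d$ and $d_R=-d$. Write $\Pi$ and $p^*$ for the firms' common values of $\Pi_i$ and $p_i^*$. Suppose that consumer surplus tends to $CS^*$ along a sequence of equilibria. Then each profit tends to $\Pi$, and the loss from misallocation tends to zero. Let $X$ indicate a purchase from $L$ and let $Y=\mathbf 1\{d>0\}$. The loss is at least $|d|$ when $X\ne Y$, so $\E|X-Y|\to0$.

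\medskip\noindent\emph{Step 1: A limit identity.} Let $\sigma=(M,P_L)$ be $L$'s message and price. Given $M$, the price is independent of the type and is almost surely optimal. Hence
\begin{equation}\label{e:opt}
P_L\,\E[X\mid\sigma]\ge q\Pr(d>q\mid\sigma)\qquad\text{for all }q\ge0.
\end{equation}
In particular, $\Delta=P_L\E[X\mid\sigma]-p^*\Pr(d>p^*\mid\sigma)$ is nonnegative, and $\E\Delta\to0$.

Pass to a subsequence on which the law of $(d,P_L,P_R)$ converges in $[-2,2]\times[0,\infty]^2$. Mark the limit by the subscript $\infty$. No sale occurs at a price above $V$, so $\Pr(d>0,P_L>V)\to0$ and $\E|P_LX-\min\{P_L,V\}Y|\to0$. The law of $d$ is fixed and atomless. Integrating against continuous functions of $P_L$ and taking limits gives, for every event $A$ determined by $P_L$ and every $q\ge0$,
\begin{equation}\label{e:lim}
\E_\infty[P_L;\,d>0,A]=p^*\Pr\nolimits_\infty(d>p^*,A)\ge q\Pr\nolimits_\infty(d>q,A).
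\end{equation}
If $\Pr_\infty(d>0,A)>0$, a small $q$ shows that $\Pr_\infty(d>p^*,A)>0$. Taking $q=p^*+x$ gives
\begin{equation}\label{e:near}
\Pr\nolimits_\infty(p^*<d\le p^*+x,\,A)\ge\frac{x}{p^*+x}\Pr\nolimits_\infty(d>p^*,A).
\end{equation}

\noindent\emph{Step 2: In the limit, $P_L$ is constant on $\{d>0\}$.} Let $p$ be its essential infimum there, and suppose that it is not constant. Apply \eqref{e:near} to $A=\{P_L>p+\eta_0\}$ for a small $\eta_0>0$. Since $d$ has a bounded density, there is $\eta>0$ such that
\begin{equation}\label{e:avg}
\E_\infty[P_L\mid p^*<d\le p^*+x]\ge p+3\eta\qquad\text{for all }x\in(0,2].
\end{equation}
By Step 1, there are $x,c>0$ with $\Pr_\infty(d>p^*+x,\,P_L<p+\eta)>2c$. Far enough along the sequence, the messages $M$ that satisfy
\[
\Pr(d>p^*+x,\ P_L<p+\eta\mid M)\ge c
\]
therefore have probability at least $c$. Choose one in each equilibrium so that $\E[\Delta+|X-Y|\mid M]\to0$.

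For fixed $x'>0$, \eqref{e:opt} gives $(p^*+x')\Pr(d>p^*+x'\mid M)\le p^*\Pr(d>p^*\mid M)+o(1)$. Since $\Pr(d>p^*\mid M)\ge c$, the message $M$ eventually contains a type with $d\le p^*+x'$. It is an interval and contains a type with $d>p^*+x$. So it eventually contains any given type with $d\in(p^*,p^*+x]$.

Let $s=\Pr(d>0\mid M)\ge c$. Given $M$, we have $\E[Y\mid\sigma]=s$, so $\E[X\mid\sigma]-s\to0$ in probability. Almost every price charged after $M$ earns the same profit $\pi\le V$, so $P_L-\pi/s\to0$ in probability. Because $\Pr(P_L<p+\eta\mid M)\ge c$, it follows that $\Pr(P_L<p+2\eta\mid M)\to1$.

Each type with $d\in(p^*,p^*+x]$ can thus secure $v_L-p-2\eta-o(1)$ by sending $M$, taking the outside option if necessary. Averaging over these types contradicts \eqref{e:avg}. So in the limit $P_L=p$ on $\{d>0\}$, and \eqref{e:lim} gives $p=2\Pi$. Likewise $P_R=p$ on $\{d<0\}$.

Let $\phi$ be the density of $d$ and let $\bar F(z)=\Pr(d>z)$. Since $\phi$ is nonincreasing on $[0,2]$, we have $\bar F(z)\le(2-z)/4$ there, and so $p\le1/2$. The consumers counted in the two deviations below therefore prefer the deviating offer to the outside option.

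\medskip\noindent\emph{Step 3: In the limit, $P_R=p$ on $\{0<d<p\}$.} Fix $\eta,\eta'>0$ and let $A=\{|P_R-p|>\eta\}$. Firm $R$'s profit on $A$ tends to zero. Suppose that it replaces its price by $\eta'$ on $A$. It then sells on $A$ whenever $0<d<p-2\eta'$ and $P_L>p-\eta'$. This deviation is not profitable, so $\Pr(A,\,0<d<p-2\eta')\to0$. Now let $\eta,\eta'\downarrow0$.

\medskip\noindent\emph{Step 4: A profitable deviation.} Let $L$ always charge $p+x$, where $0<x<p$. It sells when $d>p+x$. By Step 3, in the limit it also sells when $x<d<p$. Hence
\[
\Pi\ge(p+x)\big(\bar F(p+x)+\bar F(x)-\bar F(p)\big).
\]
The right side equals $\Pi$ at $x=0$, where its derivative is at least $\frac12-2p\phi(0)$. Log-concavity gives $\bar F(z)\le\frac12e^{-2\phi(0)z}$, so $p=2\Pi\le1/(2e\phi(0))$. The derivative is thus at least $\frac12-\frac1e>0$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{p:main}}

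\begin{lemma}[Menu Lemma]\label{l:menu}
Any profile of obedient menus is supported by an efficient pure-strategy equilibrium. In it, firm $i$ quotes $P(t)$ if $d_i(t)\ge0$ and zero otherwise.
\end{lemma}

\begin{proof}
If a menu lists a set twice, both entries have the same price, and merging their pools preserves obedience. Let the consumer disclose as described in the text and break ties toward the option with the higher value. Firm $i$ charges $p_a$ after $M_a$. After any other message $M$, it believes that the type is a maximizer $t'$ of $d_i$ on $M$ and that its rivals received the equilibrium messages of $t'$. It charges $\max\{d_i(t'),0\}$.

When $d_i>0$, all rivals quote zero. So $p_a$ is optimal after $M_a$ by obedience, and $d_i(t')$ is optimal when it is positive. If $d_i(t')\le0$, some other option $j$ has the highest value and a price of at most $v_j(t')-v_i(t')$, so no positive price sells. Finally, the consumer already obtains from each firm the lowest quote that any feasible message would produce.
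\end{proof}

From now on we fix a firm and drop its index. Its advantage $d$ is a minimum of finitely many nonconstant affine functions on $\R^k$. So $d$ is concave and Lipschitz, with constant $\Lambda$ say, and its level sets are null. Let $\bar d=\max_Td$. The density $f$ is bounded, and it is continuous and positive on the interior of $T$. We write $|\cdot|$ for the mass of a measure or the volume of a set.

For a finite measure $\nu$ with bounded support, let $\Rev(\nu)=\sup_{q\ge0}q\,\nu(d\ge q)$. This functional is monotone and sublinear. Moving each point by at most $\delta$ raises it by at most $\Lambda\delta|\nu|$.

A \emph{cell} is a compact convex set $C\subseteq T\cap\{d\ge0\}$ with nonempty interior. Let $\mu_C$ be the restriction of $\mu$ to $C$, and let $R_C(q)=q\,\mu_C(d\ge q)$. Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973), and $\{(t,q):d(t)\ge q\}$ is convex. So $\mu_C(d\ge q)$ is log-concave in $q$, and $R_C$ is strictly log-concave where it is positive. In particular, each cell has a unique optimal price.

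\begin{lemma}[Needle Lemma]\label{l:needle}
Let $C$ be a cell, let $p_-<p_+$ satisfy $R_C(p_-)=R_C(p_+)>0$, and let $\delta>0$. Then $C$ is a finite union of cells $C_j$ with disjoint interiors such that each $C_j$ lies within $\delta$ of a line and has its optimal price in $(p_-,p_+)$. Moreover,
\[
\sum_j\Rev(\mu_{C_j})\le\frac{p_+}{p_-}\Rev(\mu_C).
\]
\end{lemma}

\begin{proof}
Call a cell $C'$ \emph{balanced} if $R_{C'}(p_-)=R_{C'}(p_+)>0$. Its optimal price then lies in $(p_-,p_+)$, so $\Rev(\mu_{C'})\le p_+\mu_{C'}(d\ge p_-)$. Summing gives the displayed bound for any partition into balanced cells.

Fix a coordinate plane. Project onto it the restrictions of $\mu_C$ to $\{d\ge p_-\}$ and to $\{d\ge p_+\}$. By the ham sandwich theorem, some line bisects both projected measures. Its preimage cuts $C$ into two balanced cells. After $m$ rounds of such cuts, every piece $C'$ has $\Rev(\mu_{C'})\le p_+2^{-m}$. Hence
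\[
\mu(C')\le\mu_C(d<\eta)+p_+2^{-m}/\eta\qquad\text{for every }\eta>0,
\]
and the masses of the pieces tend to zero uniformly. The mass of a piece is the integral, over its projection, of the marginal density of $\mu_C$. That density is positive almost everywhere on the projection of $C$. So the areas of the projections also tend to zero uniformly.

Repeat this within each piece for each remaining coordinate plane. For any $\alpha>0$, we obtain balanced cells whose projections on all coordinate planes have area at most $\alpha$. The squared area of a triangle is the sum of the squared areas of these projections, so a triangle in such a cell has area at most $k\alpha$. A point of the cell at distance $h$ from the line through a longest chord therefore satisfies $h^2/2\le k\alpha$. Take $\alpha=\delta^2/(2k)$.
\end{proof}

For a unit vector $e$, write $t=xe+y$ with $y\in e^\perp$. The \emph{slice} of a density $g$ at $y$ is the measure $g(xe+y)\,dx$ on the line through $y$. Let $\Rev_e(g)$ be the integral over $y$ of $\Rev$ of the slice. This is the profit of a firm that learns the consumer's line.

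\begin{lemma}[Slicing Lemma]\label{l:slice}
For each cell $C$ and $\eps>0$, there are finitely many disjoint open sets $S_j\subset C$ and unit vectors $e_j$ such that $d$ is locally affine on $S_j$ with nonzero derivative along $e_j$, and
\[
\mu\Big(C\setminus\bigcup_jS_j\Big)\le\eps,\qquad\sum_j\Rev_{e_j}(f\mathbf 1_{S_j})\le\Rev(\mu_C)+\eps .
\]
\end{lemma}

\begin{proof}
In this proof set $f=0$ outside $C$. Choose $p_\pm$ of equal revenue so close to the optimal price that $(p_+/p_-)\Rev(\mu_C)<\Rev(\mu_C)+\eps/2$. Apply Lemma~\ref{l:needle} with a small $\delta$. Perturb each line so that its direction $e_j$ is orthogonal to none of the gradients of the affine pieces of $d$, keeping $C_j$ within $2\delta$ of it. Let $\pi_j$ be the orthogonal projection of $\mu_{C_j}$ onto that line.

Let $\beta$ be the uniform density on the ball of radius $\sqrt\delta$ about the origin, and let $g_j=\pi_j*\beta$. Each slice of $g_j$ in direction $e_j$ is a mixture of translates of $\pi_j$. By sublinearity,
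\[
\Rev_{e_j}(g_j)\le\Rev(\mu_{C_j})+\Lambda(2\delta+\sqrt\delta)\mu(C_j).
\]
Translating $\beta$ by at most $2\delta$ changes it by $O(\sqrt\delta)$ in $L^1$. Therefore
\[
\Big\|\sum_jg_j-f\Big\|_1\le O(\sqrt\delta)+\|f*\beta-f\|_1\to0\qquad\text{as }\delta\to0.
\]
Put $w_j=g_j/\max\{f,\sum_ig_i\}$, with $0/0=0$. Then $\sum_jw_j\le1$, $w_jf\le g_j$, and $\sum_jw_jf=\min\{f,\sum_jg_j\}$. For small $\delta$, both required inequalities thus hold strictly with $w_j$ in place of $\mathbf 1_{S_j}$.

We now replace these weights by sets. Choose $z$ with $z\cdot e_j\ne0$ for all $j$. Let $S_j^N$ consist of the $t\in C$ for which the fractional part of $Nz\cdot t$ lies in $[\sum_{i<j}w_i(t),\sum_{i\le j}w_i(t))$. On each line parallel to $e_j$, the indicator of $S_j^N$ converges weak$^*$ to $w_j$ as $N\to\infty$. For simple weights this is the Riemann--Lebesgue lemma for periodic functions. The general case follows by approximating the two endpoints uniformly from above and below.

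On each such line, the demand curves therefore converge pointwise. They are monotone and their limit is continuous, so they converge uniformly. Bounded convergence gives $\Rev_{e_j}(f\mathbf 1_{S_j^N})\to\Rev_{e_j}(w_jf)$ and $\mu(S_j^N)\to\int w_jf$. Fix a large $N$.

Finally, remove from the interior of $C$ the hyperplanes on which two distinct affine pieces of $d$ agree. Within the remaining open set, take compact subsets of the $S_j^N$ of nearly full measure. Let the $S_j$ be disjoint open neighborhoods of them, inside that open set, of nearly the same measure. The inequalities persist because $|\Rev_e(g)-\Rev_e(g')|\le\bar d\,\|g-g'\|_1$ for densities on $C$.
\end{proof}

\begin{lemma}[Pooling Lemma]\label{l:pool}
Let $\lambda$ be a nonzero slice of $f\mathbf 1_{S_j}$ in direction $e_j$, and let $U$ be the intersection of its line with $S_j$. For each $\eps>0$ there are finitely many disjoint sets $B\subset U$, each a finite union of nondegenerate closed intervals (its \emph{teeth}), such that, with $r_B=\min_Bd$:
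\begin{enumerate}
\item[(i)] $\sum_B(\bar d-r_B)\lambda(B)>\bar d\,|\lambda|-\Rev(\lambda)-\eps$;
\item[(ii)] $r_B>0$, and only one tooth of $B$ attains $r_B$;
\item[(iii)] for some $\kappa>0$, $\ r_B\lambda(B)-q\,\lambda(B\cap\{d\ge q\})\ge\kappa(q-r_B)$ for all $q\in[r_B,\bar d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each component of $U$, $d$ is affine, nonconstant, and positive. Take a finite union of compact intervals $U'\subset U$ of nearly full mass. For $h<\frac12\min_{U'}d$, cut $U'$ into finitely many intervals, called blocks, on whose interiors $h\lfloor d/h\rfloor$ is constant. Call that constant the block's label.

Treat labels as valuations and run the greedy procedure of Bergemann, Brooks, and Morris (2015). At each step, select one unexhausted block for every remaining label. Remove a subinterval from each, with masses in the proportions that make all these labels equally profitable prices for the removed set $E$. Remove as much as possible. Each step exhausts a block, so the procedure ends.

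A step lowers the revenue at all remaining labels by the same amount. A label that is optimal for $U'$ thus stays optimal for the remainder, and so stays in its support until nothing remains. It is therefore optimal for every $E$. Writing $g_E$ for the lowest label in $E$, we obtain
\[
\sum_Eg_E\lambda(E)\le\Rev(\lambda),\qquad \Rev(\lambda|_E)\le(g_E+h)\lambda(E).
\]

Form $E'$ by deleting from $E$ the fraction $\sqrt h$ of its mass with the highest $d$. On $E'$, the price $g_E$ earns $g_E(1-\sqrt h)\lambda(E)$. Any price $q$ with positive sales earns at most $(g_E+h-q\sqrt h)\lambda(E)$. So every optimal price for $E'$ is at most $g_E+\sqrt h$, and serves at least the fraction $g_E/(g_E+\sqrt h)$ of $E'$.

Shrink all intervals of all the sets $E'$ slightly at both ends, making them closed and pairwise disjoint. Within each resulting set $E''$, the intervals have disjoint ranges of $d$. Let $r$ maximize $q\,\lambda(E''\cap\{d\ge q\})+\kappa q$ over $[0,\bar d]$, and let $B$ be the closure of $E''\cap\{d>r\}$. If $\kappa>0$ and the shrinking are small enough, continuity gives
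\[
0<r\le g_E+2\sqrt h,\qquad\lambda(B)\ge\frac{g_E}{g_E+2\sqrt h}\,\lambda(E').
\]
The objective increases strictly across any range of values without mass, so $r=r_B$. This gives (ii), and the choice of $r$ gives (iii). Finally, $\sum_Br_B\lambda(B)\le\Rev(\lambda)+2\sqrt h\,|\lambda|$. Labels are bounded away from zero, so $\sum_B\lambda(B)\to\lambda(U')$ as $h\to0$. This gives (i).
\end{proof}

The next lemma is purely geometric.

\begin{lemma}[Overlap Lemma]\label{l:kakeya}
Let $B$ be a nonempty finite union of closed intervals in a compact interval $I$, and let $\xi\in(0,1)$. There are finitely many parallelograms $H_a\subset I\times[0,1]$, a Borel partition of their union into sets $G_a\subseteq H_a$, and numbers $w_a>0$ with $\sum_aw_a\ge1-\xi$, such that:
\begin{enumerate}
\item[(i)] for every $x\in B$, the vertical section of $G_a$ at $x$ has length $w_a$;
\item[(ii)] the part of $G_a$ outside $B\times[0,1]$ has area at most $\xi w_a$.
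\end{enumerate}
\end{lemma}

\begin{proof}
Since $\xi$ is arbitrary, we may rescale so that $I=[0,1]$. Put $\zeta=\xi^2$. A \emph{strip} of thickness $\theta$ is a set $\{(x,y):x\in I,\ y_0(x)\le y\le y_0(x)+\theta\}$ with $y_0$ affine. For a family $\mathcal A$ of strips, let $\omega(\mathcal A)$ be the area of its union outside $B\times\R$.

\medskip\noindent\emph{Step 1.} We find a nonempty family of strips of a common thickness $\theta$ whose sections over each $x\in B$ have disjoint interiors, and for which
\begin{equation}\label{e:waste}
\omega(\mathcal A)\le\zeta\theta\,\#\mathcal A .
\end{equation}
Let $\Gamma=\{c\in I:\operatorname{dist}(c,B)\ge h\}$, where $h\in(0,1)$ is so small that $I\setminus(B\cup\Gamma)$ has length at most $\zeta/2$. If $\Gamma$ is empty, one strip suffices. Otherwise put $\gamma=he^{-1/h}$ and take an integer $b\ge10/(\zeta\gamma)$. Choose $c_1<\dots<c_m$ in $\Gamma$ so that each point of $\Gamma$ is within $1/b$ of one of them. Define
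\[
\varphi_s(x)=e^{-c_s/h}(x-c_s).
\]
Then $|\varphi_s|\le1$ on $I$. For $x\in B$ we have $|x-c_s|\ge h$, so
\[
|x-c_{s+1}|\le|x-c_s|\Big(1+\frac{c_{s+1}-c_s}{h}\Big)\le|x-c_s|\,e^{(c_{s+1}-c_s)/h}.
\]
Hence $|\varphi_1|\ge\dots\ge|\varphi_m|\ge\gamma$ on $B$. For each word $u\in\{0,\dots,b-1\}^m$, take the strip of thickness $\theta=\gamma b^{-m}$ with lower edge
\[
y_u(x)=\sum_{s=1}^mu_sb^{-s}\varphi_s(x).
\]
If $u$ and $u'$ first differ in position $s$ and $x\in B$, then
\[
|y_u(x)-y_{u'}(x)|\ge|\varphi_s(x)|\Big(b^{-s}-(b-1)\sum_{s'=s+1}^mb^{-s'}\Big)\ge\theta .
\]
So the sections over $B$ have disjoint interiors.

Now let $x\in\Gamma$, and choose $s$ with $|x-c_s|\le1/b$. The terms of $y_u(x)$ from position $s$ onward sum to at most $2b^{-s}$ in absolute value. Strips that share their first $s-1$ digits thus have sections in one interval of length $5b^{-s}$. There are $b^{s-1}$ such groups, so the section of the union has length at most $5/b$. Every section of the union also has length at most $b^m\theta=\gamma$. Hence $\omega\le5/b+\gamma\zeta/2\le\zeta\gamma$, which is \eqref{e:waste}.

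\medskip\noindent\emph{Step 2.} Pass to a minimal nonempty subfamily $\mathcal A$ satisfying \eqref{e:waste}. For nonempty $\mathcal A'\subseteq\mathcal A$, minimality gives
\[
\omega(\mathcal A)-\omega(\mathcal A\setminus\mathcal A')\le\zeta\theta\,\#\mathcal A'.
\]
The left side is the area outside $B\times\R$ that is covered only by strips of $\mathcal A'$. These inequalities are Hall's condition for the finitely many regions cut out by the strips. By the max-flow min-cut theorem, the union outside $B\times\R$ can be divided among the strips so that each receives a subset of itself of area at most $\zeta\theta$. Over $B$, give each strip its own points, assigning shared boundaries arbitrarily.

\medskip\noindent\emph{Step 3.} Compress this configuration vertically and translate it so that it lies in the unit square and has thickness $1/N$, for an integer $N>\#\mathcal A$. Let $\alpha=\#\mathcal A/N$, and let $n_0$ be the least integer with $(1-\alpha)^{n_0}\le\xi$. For $g=0,\dots,n_0-1$, \emph{generation} $g$ consists of $N^g$ copies of the square, compressed vertically by $N^{-g}$ and stacked. Assign each covered point to the highest generation that covers it, and within that generation as in Step 2. This defines the sets $G_a$.

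A strip of generation $g$ has thickness $N^{-g-1}$, which is a vertical period of all higher generations. Fix $x\in B$. If the higher generations leave a fraction $\rho$ of the vertical segment at $x$ uncovered, they leave exactly that fraction of this strip's section uncovered. Generation $g$ then reduces the uncovered fraction to $\rho(1-\alpha)$. By downward induction, (i) holds with
\[
w_a=(1-\alpha)^{n_0-1-g}N^{-g-1}>\xi N^{-g-1},\qquad\sum_aw_a=1-(1-\alpha)^{n_0}.
\]
The area in (ii) is at most $\zeta N^{-g-1}\le\xi w_a$.
\end{proof}

Take a set $B$ from Lemma~\ref{l:pool}, on the line through $y_0\in e_j^\perp\cong\R^{k-1}$, and write $r=r_B$. Call the tooth that attains $r$ the bottom tooth. Add to the coordinate $x$ a linear function of $y-y_0$, so that $d$ depends only on $x$ near the bottom tooth. This change of coordinates preserves volume and convexity. For a closed cube $Q$ centered at $y_0$, define the \emph{comb} $K_B(Q)=\{(x,y):x\in B,\ y\in Q\}$ in the new coordinates.

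In the next lemma, $Z$ stands for the types who can obtain a lower price elsewhere.

\begin{lemma}[Comb Lemma]\label{l:comb}
There is $\delta>0$ such that, for every sufficiently small $Q$, the comb $K=K_B(Q)$ has the following property. For each nondegenerate closed interval $J\subseteq[r,r+\delta]$ and each $\xi>0$, there are finitely many closed convex sets $M_a\subseteq C$, a partition of their union into sets $G_a\subseteq M_a$, and $\tau>0$ such that:
\begin{enumerate}
\item[(i)] $\mu(K\,\triangle\,\bigcup_aM_a)\le\xi$;
\item[(ii)] for every Borel set $Z$ with $\mu(Z\cap K)\le\tau$, some $p\in J$ is an optimal price, with positive revenue, for every one of the sets $(G_a\setminus Z)\cap\{d>p\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D(q)=\lambda(B\cap\{d\ge q\})$. Let $\phi$ be the density of $d$ contributed by the bottom tooth, which is continuous on that tooth's range of values. Letting $q\downarrow r$ in Lemma~\ref{l:pool}(iii) gives $r\phi(r)-D(r)\ge\kappa$. Put $c=\phi(r)-\kappa/(2r)$, so that $rc-D(r)\ge\kappa/2$.

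Choose $\eta>0$ so that $[r,r+\eta]$ lies in the range of the bottom tooth and $\phi>c+\kappa/(4r)$ there. Then choose $0<\delta<\min\{\eta,\kappa/2\}$ so that
\begin{equation}\label{e:far}
pD(p)-\bar d\delta>rD(r)-\kappa\eta+\bar d\delta\qquad\text{for all }p\in[r,r+\delta].
\end{equation}
The right side is positive by Lemma~\ref{l:pool}(iii).

Suppose that $p\in[r,r+\delta]$ and that an atomless measure $\nu$ on $[0,\bar d]$ satisfies
\begin{equation}\label{e:ab}
|\nu[q,\infty)-D(q)|\le\delta\ \text{ for all }q,\qquad\nu[p,q)\ge c(q-p)\ \text{ for }p\le q\le r+\eta .
\end{equation}
For $p<q\le r+\eta$ we then have
\[
p\,\nu[p,\infty)-q\,\nu[q,\infty)=p\,\nu[p,q)-(q-p)\,\nu[q,\infty)\ge(q-p)\big(rc-D(r)-\delta\big)\ge0 .
\]
For $q>r+\eta$, Lemma~\ref{l:pool}(iii) and \eqref{e:far} give $q\,\nu[q,\infty)\le rD(r)-\kappa\eta+\bar d\delta<p\,\nu[p,\infty)$. So $p$ is optimal, with positive revenue, for the restriction of $\nu$ to $(p,\infty)$. It remains to arrange \eqref{e:ab} for every $a$ with the same $p$.

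Take $Q$ small enough that $K\subset S_j$. Apply Lemma~\ref{l:kakeya} to $B$ with a parameter $\xi'$. Rescale its vertical axis to the first side of $Q$, take products with the other $k-2$ sides, and intersect with $C$. This gives the sets $M_a$ and $G_a$. Since $f$ is bounded, (i) holds for small $\xi'$.

Each section of $G_a$ over $x\in B$ has volume $w_a|Q|$. Consider the law of $d$ under $\mu$ restricted to $G_a\cap K$, divided by $w_a|Q|$. As $Q$ shrinks, $f(x,y)-f(x,y_0)$ and $d(x,y)-d(x,y_0)$ tend to zero uniformly on $K$, and the second difference vanishes on the bottom tooth. So for small $Q$ this law has tails within $\delta/3$ of $D$, and has density at least $c+\kappa/(4r)$ on $[r,r+\eta]$. How small $Q$ must be does not depend on $\xi'$ or $a$. In the same normalization, $G_a\setminus K$ has mass at most $\xi'\sup f$, which we make less than $\delta/3$.

Let $\chi$ be the law of $d$ under $\mu$ restricted to $Z\cap K$, divided by $|Q|\min_aw_a$. Choose $\tau$ so that $\mu(Z\cap K)\le\tau$ implies $|\chi|\le\min\{\delta/3,\ \kappa|J|/(4r)\}$. Let $p$ maximize $\chi[0,q)-\kappa q/(4r)$ over $q\ge\min J$. Comparison with $q=\min J$ shows that $p\in J$. Comparison with $q>p$ shows that $\chi[p,q)\le\kappa(q-p)/(4r)$. Hence the normalized law of $d$ on $G_a\setminus Z$ satisfies \eqref{e:ab} for every $a$.
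\end{proof}

\begin{lemma}[Cell Lemma]\label{l:cell}
For each cell $C$ and $\eps>0$, there is an obedient menu of subsets of $C$ with $\int_CP\,d\mu\le\Rev(\mu_C)+\eps$.
\end{lemma}

\begin{proof}
Take $S_j$ and $e_j$ from Lemma~\ref{l:slice}. Let $Y_j$ be the projection of $S_j$ on $e_j^\perp$, which is bounded and open. For $y\in Y_j$, let $\lambda_y$ be the slice and put $h_j(y)=\bar d\,|\lambda_y|-\Rev(\lambda_y)$.

Apply Lemma~\ref{l:pool} to $\lambda_y$ with error $\eps'$. For all small cubes $Q\subset Y_j$ centered at $y$, the combs $K_B(Q)$ are disjoint, lie in $S_j$, and have the property in Lemma~\ref{l:comb}. Also $\mu(K_B(Q))/|Q|\to\lambda_y(B)$ as $Q$ shrinks. If $y$ is a Lebesgue point of $h_j$, all small $Q$ therefore satisfy
\[
\sum_B(\bar d-r_B)\,\mu(K_B(Q))\ge\int_Q(h_j-\eps').
\]
By Vitali's covering theorem, finitely many disjoint cubes of this kind cover all but an arbitrarily small part of $Y_j$. Do this for each $j$, with $\eps'$ small. We obtain disjoint combs $K_1,\dots,K_N$, with bottom values $r_m$ and constants $\delta_m$, such that
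\begin{equation}\label{e:sum}
\sum_m(\bar d-r_m)\mu(K_m)\ge\sum_j\int_{Y_j}h_j-\eps\ge\bar d\mu(C)-\Rev(\mu_C)-(\bar d+2)\eps .
\end{equation}

Choose disjoint nondegenerate closed intervals $J_m\subseteq[r_m,r_m+\min\{\delta_m,\eps\}]$. Renumber the combs so that $J_1>J_2>\dots>J_N$. Apply Lemma~\ref{l:comb} to them in this order, with
\[
\xi_m=\min\{\eps,\tau_1,\dots,\tau_{m-1}\}/N .
\]
Let $Z_m$ be the union of the messages of all combs after $m$. The combs are disjoint, so $\mu(Z_m\cap K_m)\le\sum_{m'>m}\xi_{m'}\le\tau_m$. Give every message of comb $m$ the price $p_m\in J_m$ that Lemma~\ref{l:comb}(ii) supplies for $Z_m$.

A type's cheapest messages belong to the last comb whose messages cover her. The sets $(G_a\setminus Z_m)\cap\{d>p_m\}$ are therefore a valid assignment to pools, and the menu is obedient. Types in $K_m$ pay at most $r_m+\eps$, apart from a set of probability at most $\xi_m$, and no type pays more than $\bar d$. By \eqref{e:sum}, $\int_CP\,d\mu\le\Rev(\mu_C)+(2\bar d+3)\eps$. Since $\eps$ was arbitrary, the lemma follows.
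\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:main}]
By Lemma~\ref{l:menu}, we may treat each firm separately. If $d\le0$ on $T$, use the empty menu. Otherwise $T\cap\{d\ge0\}$ is a cell, with optimal price $p^*$ and revenue $\Pi$. Choose $p_-<p^*<p_+$ of equal positive revenue with $p_+<p^*+\eps$ and $(p_+/p_-)\Pi<\Pi+\eps/3$. Apply Lemma~\ref{l:needle}, with $\delta$ so small that some piece $C_0$ has $\bar d\mu(C_0)<\eps/3$.

Apply Lemma~\ref{l:cell} with error $\xi$ to every other piece $C_j$. The pieces overlap in null sets, so the union of their menus is obedient. Let $q_j<p_+$ be the optimal price of $C_j$. Then
\begin{equation}\label{e:excess}
\begin{split}
\int_{C_j}P\,d\mu-\Rev(\mu_{C_j})={}&\sum_a\Big[p_a\mu(\text{pool}_a)-q_j\mu(\text{pool}_a\cap\{d\ge q_j\})\Big]\\
&+\int_{\text{unpooled}}\big(d-q_j\mathbf 1\{d\ge q_j\}\big)\,d\mu ,
\end{split}
\end{equation}
where the sum and the integral are taken within $C_j$. Each bracket is nonnegative by obedience, and so is the integrand. Pools and unpooled types that pay at least $p_+$ contribute at least $p_+-q_j$ per unit of mass. So the set $L=\{P\ge p_+\}$ satisfies $\mu(L\cap C_j)\le\xi/(p_+-q_j)$. As $\xi\to0$, the restriction of $\mu$ to $L$ therefore converges in total variation to its restriction to $C_0\cap\{d\ge p_+\}$.

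Let $p_0\ge p_+$ be an optimal price for $L$. The revenue $R_{C_0}$ is positive at $p_+$ and strictly lower at every higher price, so $p_0\to p_+$. Delete all messages priced at $p_+$ or more, and add the entry $(T,p_0)$. The remaining pools are unchanged. The new pool is $L\cap\{d>p_0\}$, for which $p_0$ is optimal. So the new menu is obedient.

For small $\xi$, no type pays more than $p_0<p^*+\eps$. Payments have changed only on $L$, so profit is at most
\[
\sum_{j\ne0}\big(\Rev(\mu_{C_j})+\xi\big)+\bar d\,\mu(C_0\cup L)\le\Pi+\eps .
\]
The equilibrium is efficient, so consumer surplus is at least $CS^*-n\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:size}}

We use the following theorem of Katz (1999); see also Demeter and Di Plinio (2012, equation (1.4)). For a set $\Omega$ of at most $N$ directions in the plane, let $\mathcal M_\Omega g(t)$ be the supremum of the averages of $|g|$ over segments centered at $t$ with direction in $\Omega$. There is an absolute constant $C$ such that
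\[
|\{\mathcal M_\Omega g\ge s\}|\le C\log(N+1)\,s^{-2}\|g\|_2^2\qquad\text{for all }s>0 .
\]

Fix a firm, and let its menu have $N$ messages. Rescale types, prices, and mass so that the types who favor it form the unit square with Lebesgue measure and $d$ is the horizontal coordinate. This halves prices and doubles mass, so profit is unchanged. Intersect each message with the square. The optimal price is now $1/2$, and $\int P-1/4\le\eps$. Write this excess as a sum of nonnegative terms, as in \eqref{e:excess}.

Let $z=\sqrt{8\eps}$, and suppose that $z\le1/4$. Call a message \emph{cheap} if its price is below $z$. Call it \emph{long} if it contains a point with $d\ge1/2$, and \emph{short} otherwise. Let $U$ be the union of the long cheap messages, and let $E=U\cap\{d\ge1/4\}$.

\medskip\noindent\emph{Step 1: $E$ is a small part of $U$.} Unpooled types with $d\in[z/2,z]$ contribute at least $z/2$ per unit of area to the excess. The pool of a short message contributes its entire revenue. By obedience, this is at least $z/2$ times the area of its members with $d\ge z/2$. These two groups of types thus have total area at most $2\eps/z=z/4$.

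Every other type with $d\in[z/2,z]$ lies in $U$, so $|U|\ge z/4$. The pools of short messages have total area at most $z/2+z/4\le3|U|$. All cheap pools together therefore have area at most $4|U|$. Every type in $E$ belongs to a cheap pool, and the firm does not gain by charging $1/4$ to these pools. Hence
\begin{equation}\label{e:small}
|E|\le16z\,|U| .
\end{equation}

\noindent\emph{Step 2: This requires many messages.} Let $E'$ be the set of points in the plane at which the centered vertical maximal function of $\mathbf 1_E$ is at least $1/64$. The Hardy--Littlewood inequality on each vertical line gives $|E'|\le C'|E|$ for an absolute constant $C'$.

Let $M$ be a long cheap message that is not contained in $E$. It has points with $d<1/4$ and with $d\ge1/2$. Join a leftmost and a rightmost point of $M$ by a chord, and let $w>0$ be the greatest length of a vertical section of $M$. Every point of $M$ is within vertical distance $w$ of the chord. Section length is concave, so for $d\in[5/16,7/16]$ the section has length at least $w/16$, and it lies in $E$. Every point over this interval within vertical distance $w$ of the chord therefore belongs to $E'$.

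Through any point of $M$, take the centered segment that is parallel to the chord and has horizontal extent $2$. At least $1/16$ of it lies in $E'$. With $\Omega$ the set of directions of these chords, we conclude that
\[
U\subseteq E\cup\{\mathcal M_\Omega\mathbf 1_{E'}\ge1/16\}.
\]
Katz's inequality and \eqref{e:small} give $|U|\le C''z\log(N+1)\,|U|$ for an absolute constant $C''$. Since $|U|>0$, we obtain $\log(N+1)\ge1/(C''\sqrt{8\eps})$, which proves the proposition. \qed

\end{document}
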